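# Weak Features in Sparse Convex Clustering: A Sharp Limit for Fixed Tractable Penalties under a Planted Biclique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse convex clustering aims to find clusters and informative features with one efficiently solvable convex program. We determine what such programs can achieve for two balanced spherical Gaussian clusters with $n$ observations and $p$ features. The model has strong features, with mean shifts polynomially above $n^{-1/4}$ and total norm $\Delta$. It also has polynomially fewer than $\sqrt p$ weak features, with shifts polynomially between $n^{-1/2}$ and $n^{-1/4}$. Assuming the $k$-part bipartite planted clique conjecture, we prove that least squares with any fixed convex penalty, if solvable in polynomial time, gives the weak features vanishing weight. When $\Delta^2\le(2-\epsilon)\log n$, any resulting split into two groups with centers at least $2/\sqrt n$ apart has asymptotically at least the Bayes error of the strong features alone. This bound is attained, and a semidefinite penalty recovers the clusters exactly when $\Delta^2\ge(2+\epsilon)\log n$. With data-dependent weights, or without the limit on computation, exact recovery requires only that the squared norm of the *total* signal exceed $(2+\epsilon)\log n$.

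## 1 Introduction

Convex clustering replaces a search over partitions by a convex program with a unique solution (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). For a data matrix $X\in\mathbb R^{n\times p}$ with many irrelevant columns, Wang, Zhang, Sun and Fang (2018) proposed *sparse convex clustering*,

$$
\min_{A}\ \tfrac12\|X-A\|^2+\gamma_1\sum_{i<i'}w_{ii'}\|A_{i\cdot}-A_{i'\cdot}\|_q+\gamma_2\sum_{j=1}^p u_j\|a_j\| . \tag{1}
$$

Here $A_{i\cdot}$ and $a_j$ are the rows and columns of $A$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Equal rows of the solution define the clusters, and nonzero columns define the selected features.

There is a good reason to perform the two tasks together. A feature whose mean is $\pm\mu_j$ in the two clusters stands out by its variance only if $|\mu_j|$ exceeds about $n^{-1/4}$. Once the clusters are roughly known, it can be found when $|\mu_j|$ exceeds about $n^{-1/2}$. A few strong features could therefore expose many weak ones, which would in turn sharpen the clusters. One would like (1), or some better convex program, to do this while remaining efficiently solvable.

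In this article we study all programs

$$
\widehat A(X)=\arg\min_A\ \tfrac12\|X-A\|^2+f(A), \tag{2}
$$

where $f$ is convex and fixed before the data are seen. No symmetry, additivity or particular representation of $f$ is required. We consider two balanced Gaussian clusters with centers $\pm(\theta+\nu)$, where $\theta$ holds the strong features and the sparse random vector $\nu$ holds the weak ones. Under the conditions of Section 2.1, the thresholds for exact recovery are as follows.

| Method | Threshold for exact recovery |
|---|---|
| Fixed convex penalty, unlimited computation | $\lVert\theta\rVert^2+\lVert\nu\rVert^2=2\log n$ |
| Program (1) with data-dependent weights, polynomial time | $\lVert\theta\rVert^2+\lVert\nu\rVert^2=2\log n$ |
| Fixed convex penalty, polynomial time | $\lVert\theta\rVert^2=2\log n$ |

The lower bound in the last row is our main result. It assumes a planted biclique conjecture and concerns fitted centers at least $2/\sqrt n$ apart. Below that threshold, we also identify the smallest achievable error of a two-group fit. It is asymptotically $\Phi(-\|\theta\|)$, where $\Phi$ is the standard normal distribution function.

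For an example, take $p=n^3$, one strong feature of size $1$, and about $n^{1.4}$ weak features of size $n^{-0.3}$. The centers are about $2n^{0.4}$ standard deviations apart, and Algorithm 1 below recovers every label and every informative feature. Under the conjecture, every two-group fit from a fixed polynomial-time convex penalty has error above 15%. If the strong feature has size $1/\log n$ instead, Algorithm 1 still makes no errors, while the lower bound tends to 50%.

The proof builds two data sets, each containing a hidden, amplified copy of the other's weak signal. An efficient method cannot notice the hidden copies, so it treats each data set as an ordinary sample. If it relied on the weak features, each fit would align better with the other data set than with its own. This contradicts the monotonicity of (2).

### 1.1 Related Work

Recovery conditions for convex clustering were given by Panahi et al. (2017) and Sun, Toh and Yuan (2021). Limits of the unweighted penalty were found by Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024). Chakraborty and Xu (2023) advocate giving up convexity in order to learn feature weights. These papers analyze particular objectives.

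Another literature studies sparse Gaussian mixtures without restricting the form of the estimator. Jin, Ke and Wang (2017) conjectured a computational barrier, and evidence for it was given by Brennan and Bresler (2020), Löffler, Wein and Bandeira (2022), and Even, Giraud and Verzelen (2025). Those results concern instances that appear hard for every efficient algorithm. Our lower bound concerns instances that are provably easy. That a good initialization helps in sparse clustering is known, for example from Cai, Ma and Zhang (2019).

Barriers for convex estimation have been proved for combinations of norms (Oymak et al., 2015) and in linear regression (Celentano and Montanari, 2022; Tan, Yang and Rush, 2026). Two earlier ideas are closest to our argument. Moitra, Perry and Wein (2016) showed that the robustness of semidefinite programs to monotone changes keeps them from reaching the threshold for community detection. Bandeira, Kunisky and Wein (2020) used a computationally undetectable planted solution to give evidence for the hardness of certification. The distributional transformations in our Lemma 2 are adapted from Ma and Wu (2015), Brennan, Bresler and Huleihel (2018), and Brennan and Bresler (2020). To our knowledge, the optimal clustering error over all tractable convex penalties has not been determined before.

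### 1.2 Paper Organization

Section 2 describes the model and the procedures used for the upper bounds. Section 3 states the theorems. Section 4 gives their consequences for weights and tuning, and Section 5 concludes. All proofs are in the Appendix.

## 2 Convex Clustering with Strong and Weak Features

### 2.1 Model

Let $n$ be even, and call $z\in\{\pm1\}^n$ *balanced* if its entries sum to zero. We observe

$$
X=z\mu^T+W,\qquad \mu=\theta+\nu ,
$$

where $z$ is uniform among balanced vectors and $W$ has independent $N(0,1)$ entries. The vector $\theta$ is deterministic with support $V$. We write $\Delta=\|\theta\|$ and $e=\theta/\Delta$.

The vector $\nu$ vanishes on $V$. Independently for each $j\notin V$, the entry $\nu_j$ is drawn from a distribution $F$ with probability $\pi$, and is zero otherwise. The variables $z,\nu,W$ are independent, and $S$ denotes the support of $\mu$.

All parameters may depend on $n$. For constants $\epsilon\in(0,1/8)$ and $C_0$, we assume:

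- **(C1)** $|\theta_j|\ge n^{-1/4+\epsilon}$ for $j\in V$, and $1/\log n\le\Delta\le\log n$.
- **(C2)** $F$ is supported on $\{\omega: n^{-1/2+\epsilon}\le|\omega|\le n^{-1/4-\epsilon}\}$.
- **(C3)** $n\le p\le n^{C_0}$ and $\pi\le n^{-2\epsilon}p^{-1/2}$.

To allow for tuning, we consider a family of proper closed convex penalties $f_1,\dots,f_T$, with solutions $\widehat A_1,\dots,\widehat A_T$ of (2).

**Definition 1.** The family is *fixed* if it depends only on $n,p,\theta,\pi$ and $F$. It is *tractable* if, for every constant $C$, a circuit of size polynomial in $n$ computes each $\widehat A_t(X)$ to within $n^{-C}$ whenever $\max_{ij}|X_{ij}|\le n$.

A fixed penalty may thus know the strong features exactly. Tractability covers polynomial-time algorithms, including first-order methods whose cost is polynomial in the inverse accuracy.

**Definition 2.** A matrix $A$ is a *two-group fit* if

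$$
A=\mathbf 1c^T+yg^T,\qquad \min_i y_i=-1,\quad \max_i y_i=1,\quad \|g\|\ge n^{-1/2}.
$$

This representation is unique up to changing the signs of both $y$ and $g$. We choose the sign so that $\langle y,z\rangle\ge0$, and put

$$
\operatorname{err}(A)=\frac{\|y-z\|_1}{2n}=\frac12\Big(1-\frac{\langle y,z\rangle}{n}\Big).
$$

A two-group fit with error zero *recovers the clusters exactly*.

If $A$ has exactly two distinct rows $c\pm g$, then $\operatorname{err}(A)$ is the usual misclustering proportion. The definition also admits undecided rows on the segment between the two centers. The bound on $\|g\|$ asks that the fitted centers differ by at least the standard error of a difference of two cluster means in one coordinate.

### 2.2 Algorithms

Our convex upper bounds keep the group-lasso term of (1) and change the fusion term. Let $\tau=n\log n$, and let $\mathcal M$ be a convex cone of positive semidefinite $p\times p$ matrices. Define

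$$
f(A)=f_0(A)+\gamma_2\sum_j\|a_j\|, \tag{3}
$$

$$
f_0(A)=\inf\Big\{\frac\tau2\big(\operatorname{tr}M+\kappa\|M\|_1\big):\ \begin{pmatrix}Z&A\\A^T&M\end{pmatrix}\succeq0,\ Z_{ii}=1\ \text{for all } i,\ M\in\mathcal M\Big\},
$$

where $\|M\|_1=\sum_{jk}|M_{jk}|$. We use two versions.

The *semidefinite penalty* takes $\mathcal M$ to be the whole positive semidefinite cone, with $\kappa=n^{-1/2}\log n$ and $\gamma_2=n^{1/4}$. It depends only on $n$ and $p$. It is tractable, because (2) is then a semidefinite program that is strongly convex in $A$. It combines the max-cut relaxation with the sparse PCA relaxation of d'Aspremont et al. (2007), in the manner of Bach, Mairal and Ponce (2008).

The *sparse-factor penalty* takes $\mathcal M$ to be the cone generated by the matrices $vv^T$, where $v$ has at most $\bar s=\lceil2p\pi+\sqrt n\rceil$ nonzero entries. It uses $\kappa=0$ and $\gamma_2=n^{\epsilon/2}$. Such cones were used by Richard, Obozinski and Vert (2014). We do not claim that this penalty is tractable.

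Our last procedure computes the weights of (1) from the data. Write $x_j$ for column $j$ of $X$, and $X_I$ for the submatrix of columns in a set $I$.

**Algorithm 1.**

1. Let $\widehat V=\{j:\|x_j\|^2>n+\sqrt n\log n\}$, and let $v$ be a leading unit left singular vector of $X_{\widehat V}$.
2. Let $\widehat S=\widehat V\cup\{j:|\langle x_j,v\rangle|>\log n\}$.
3. Compute labels $\hat z$ from $X_{\widehat S}$ by the spectrally initialized iteration of Ndaoud (2022).
4. Solve (1) with $w_{ii'}=1\{\hat z_i=\hat z_{i'}\}$, $u_j=1$, $\gamma_1=p$, $\gamma_2=2\log n$ and any $q\in\{1,2,\infty\}$.

## 3 Theoretical Properties

The lower bounds use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020). We state it for circuits, since our penalties may depend on the model parameters.

**Conjecture 1.** *Consider an $N\times P$ binary matrix whose rows are divided into $k$ known blocks of equal size. Under $H_0$, its entries are independent fair bits. Under $H_1$, one row of each block and a set of $K$ columns are also chosen uniformly, and the corresponding $k\times K$ submatrix is set to one. Suppose that $N$ and $P$ are polynomially related, $k=o(\sqrt N)$ and $K=o(\sqrt P)$. Then the acceptance probabilities of any polynomial-size randomized circuit under $H_0$ and $H_1$ differ by $o(1)$.*

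The first theorem places no condition on the form of the solution.

**Theorem 1.** *Assume (C1)–(C3) and Conjecture 1. Let $f_1,\dots,f_T$ be a fixed tractable family with $T\le n^{\epsilon/2}$, and let $G_t$ be $\widehat A_t$ with its columns centered. For every constant $C>0$, with probability tending to one,*

$$
\langle G_t,z\nu^T\rangle\le n^{-\epsilon/3}\big(\sqrt n\,\|G_te\|+\|G_t\|\big)+n^{-C}\qquad\text{for all } t\le T. \tag{4}
$$

In particular, $\langle G_t,z\mu^T\rangle\le(\Delta+2n^{-\epsilon/3})\sqrt n\,\|G_t\|+n^{-C}$. A fit proportional to the true mean would have $\|\mu\|$ in place of $\Delta$. The next theorem converts this into a bound on the clustering error.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\Delta^2\le(2-\epsilon)\log n$. Then, for every $\eta\in(0,1)$,*

$$
P\Big(\text{some }\widehat A_t\text{ is a two-group fit with }\operatorname{err}(\widehat A_t)\le(1-\eta)\Phi(-\Delta)\Big)\to0 .
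$$

*In particular, the probability that some $\widehat A_t$ recovers the clusters exactly tends to zero.*

Both the error $\Phi(-\Delta)$ and the threshold $2\log n$ are sharp.

**Theorem 3.** *Assume (C1)–(C3).*

*(a) Suppose that $\Delta^2\le(2-\epsilon)\log n$. Let $f$ be zero on $\{he^T:\|h\|_\infty\le n^{-1/2}\}$ and infinite elsewhere. This penalty, which uses $\theta$, is fixed and tractable. With probability tending to one, it gives a two-group fit with error $(1+o(1))\Phi(-\Delta)$.*

*(b) Suppose that $\Delta^2\ge(2+\epsilon)\log n$. With probability tending to one, the semidefinite penalty recovers the clusters exactly and selects exactly the features in $V$.*

The barrier disappears if either requirement in Definition 1 is dropped.

**Theorem 4.** *Assume (C1)–(C3), and suppose that $\|\mu\|^2\ge(2+\epsilon)\log n$ with probability tending to one. Then, with probability tending to one, each of the following recovers the clusters exactly and selects exactly the features in $S$:*

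*(a) Algorithm 1, which runs in polynomial time;*

*(b) program (2) with the sparse-factor penalty, which is fixed and convex.*

**Remark 1.** The threshold in Theorem 4 is optimal among all methods. Even if $\mu$ is known, the most probable balanced labeling assigns $+1$ to the $n/2$ largest scores $\langle X_{i\cdot},\mu\rangle$. If $\|\mu\|^2\le(2-\epsilon)\log n$, then with probability tending to one each cluster has a score of the wrong sign, and this labeling is incorrect.

**Remark 2.** Conditions (C2) and (C3) allow $\|\nu\|^2$ to be of order $n^{-4\epsilon}\sqrt{p/n}$, which can exceed any given power of $n$. This is within a small power of $n$ of the level at which sparsity is no longer needed. Once $\|\mu\|^2$ exceeds a large multiple of $\log n+\sqrt{p\log n/n}$, the $K$-means semidefinite relaxation on all $p$ columns recovers the clusters (Chen and Yang, 2021).

**Remark 3.** Theorem 2 also covers heavily shrunken fits that point faintly in the right direction. The requirement $\|g\|\ge n^{-1/2}$ may be replaced by $\langle g,\mu\rangle\ge n^{-1/2}\|g\|+n^{-C}$ for any constant $C$. This inequality then takes the place of Step 1 of the proof.

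## 4 Practical Issues

### 4.1 Selection of Weights

The theory of Wang et al. (2018) takes $w_{ii'}=1$, while their implementation computes the weights from the data. In our model, this distinction decides what is achievable. Under Conjecture 1, Theorem 2 applies to all fixed weights, to every choice of $q$, and to any additional fixed convex terms that keep the program tractable.

In Algorithm 1, the pilot steps do the statistical work and (1) reproduces their answer. Theorem 4(a) thus shows that good data-dependent weights can be computed efficiently. Our results do not determine how the usual nearest-neighbor weights perform.

### 4.2 Selection of Tuning Parameters

A geometric grid for $(\gamma_1,\gamma_2)$ over a polynomial range has $O(\log^2n)$ points, well within the limit $T\le n^{\epsilon/2}$. Theorems 1 and 2 hold simultaneously over the grid. They therefore apply to any rule for choosing a grid point, including bootstrap stability (Fang and Wang, 2012) and an oracle that knows the labels.

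## 5 Summary

In the Gaussian model of Section 2.1, and under Conjecture 1, the best two-group fit from a fixed tractable convex penalty is asymptotically as accurate as if the weak features were absent. These features become usable with data-dependent weights or with unlimited computation.

The error bound concerns clusters read from the fit itself. Some such restriction is necessary, since $f=0$ returns $X$, to which any algorithm could then be applied. Two questions remain open: whether the ordinary planted clique conjecture suffices, and whether Theorem 2 extends to fits with many fused groups.

## Appendix

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. We use two standard Gaussian facts.

- Polynomially many (conditionally) centered Gaussian variables all lie within $\log n$ standard deviations of zero w.h.p.
- For a set $I$ of columns, $\|W_I\|_{\rm op}\le\sqrt n+\sqrt{|I|}+x$ with probability at least $1-e^{-x^2/2}$. If $|I|\le n$, the least singular value of $W_I$ is at least $\sqrt n-\sqrt{|I|}-x$ with the same probability (Davidson and Szarek, 2001).

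Since $X-\widehat A(X)\in\partial f(\widehat A(X))$, the solution of (2) satisfies

$$
\langle\widehat A(X)-\widehat A(X'),X-X'\rangle\ge\|\widehat A(X)-\widehat A(X')\|^2 \tag{A.1}
$$

for all $X,X'$ (Moreau, 1965). In particular, it is 1-Lipschitz.

Put $r=\lceil n^\epsilon\rceil$, so that $T/r\to0$. We will apply (A.1) three times through the following observation.

**Lemma 1.** *Let $E_{a,t}$, for $a\le r$ and $t\le T$, be events such that $P(\bigcup_tE_{a,t})$ does not depend on $a$. Suppose that w.h.p., for every $t$, at most one of $E_{1,t},\dots,E_{r,t}$ occurs. Then $P(\bigcup_tE_{1,t})\to0$.*

*Proof.* W.h.p. the event $\bigcup_tE_{a,t}$ occurs for at most $T$ values of $a$. Taking expectations gives $P(\bigcup_tE_{1,t})\le T/r+o(1)$. ∎

### A.1 Proof of Theorem 1

Put $\Lambda=n^{\epsilon/2}$. Independently for each $j\notin V$, draw a uniform group label in $\{1,\dots,r\}$, a variable $B_j\sim\text{Bernoulli}(r\pi)$, and $\omega_j\sim F$. Let $\nu^a$ equal $B_j\omega_j$ on the columns of group $a$, and zero elsewhere. Each $\nu^a$ has the law of $\nu$.

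Draw independent uniform balanced vectors $z^1,\dots,z^r$ and independent standard Gaussian matrices $W,W'$. Define

$$
H^a=\Lambda\sum_{b\ne a}z^b(\nu^b)^T,\qquad X^a=W+z^a(\theta+\nu^a)^T+H^a,\qquad Y^a=W'+H^a .
$$

The *view of $a$* consists of $X^a,Y^a,z^a,\nu^a$ and the group labels. The *null view* is the view of $1$ with $H^1$ replaced by zero. In the null view, $(X^1,z^1,\nu^1)$ follows the model of Section 2.1.

**Lemma 2.** *Under Conjecture 1, the acceptance probabilities of any polynomial-size circuit on the view of $1$ and on the null view differ by $o(1)$.*

*Proof.* Let $\ell$ be the power of two in $[n^{1/2+\epsilon/2},2n^{1/2+\epsilon/2})$. Put $k=\lceil n/(2\ell)\rceil$, $N=k\ell$ and $P=p-|V|$. Then $k=o(\sqrt N)$. Also $P\ge p/2$, since (C1) gives $|V|\le\Delta^2n^{1/2-2\epsilon}$.

Consider the problem of Conjecture 1 in which each column is planted independently with probability $r\pi$. The number $K$ of planted columns has mean at most $2n^{-\epsilon}\sqrt p$, so $K\le n^{-\epsilon/2}\sqrt P$ w.h.p. Applying the conjecture to the most favorable such $K$ for each $n$ shows that this problem is also hard. We transform its input in five steps.

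1. Let $\lambda=1/(2\log n)$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the $N(\lambda,1)$ density conditioned on $[-\log n,\log n]$. Since $\varphi_1/\varphi\le(1+o(1))\exp(1/2)<2$, the function $\varphi_0=2\varphi-\varphi_1$ is a density. Replace each entry equal to $1$ by a draw from $\varphi_1$, and each entry equal to $0$ by a draw from $\varphi_0$. Fair bits become exactly $N(0,1)$. Planted entries become $N(\lambda,1)$, up to a total variation error of $o(1)$ for the whole matrix.

2. Multiply each block of $\ell$ rows by a Hadamard matrix divided by $\sqrt\ell$, and keep the first $n/2$ rows of the result. Call this matrix $U$. Its noise is standard Gaussian, and its planted columns share a mean vector with entries $\pm\lambda/\sqrt\ell$.

3. With fresh standard Gaussian $U'$, stack $(U+U')/\sqrt2$ above $(U'-U)/\sqrt2$ to obtain $\widetilde U$. With fresh standard Gaussian $U''$, form the two copies $(\widetilde U\pm U'')/\sqrt2$. They have independent standard Gaussian noise. In both, every planted column has mean $\lambda z^0/(2\sqrt\ell)$ for one balanced vector $z^0$.

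4. Draw the group labels and the $\omega_j$. Put $\rho_j=2\sqrt\ell\,\Lambda\omega_j/\lambda$, so that $|\rho_j|\le6n^{-\epsilon/4}\log n\le1$. In each copy, multiply column $j$ by $\rho_j$ and add fresh Gaussian noise of variance $1-\rho_j^2$. For each group, permute the rows of its columns by an independent uniform permutation, the same in both copies. A planted column of group $b$ now has mean $\Lambda\omega_jz^b$, where the $z^b$ are independent and uniform balanced.

5. Replace the columns of group $1$ by fresh noise, and insert fresh noise columns for $V$. Draw $z^1$ and the $B_j$ of group $1$ afresh. Add $z^1(\theta+\nu^1)^T$ to the first copy.

Under $H_0$ this produces the null view. Under $H_1$ it produces the view of $1$, up to total variation $o(1)$. ∎

We describe the reduction and the test below in real arithmetic. As in Ma and Wu (2015), they can be carried out at any inverse-polynomial precision. This does not affect the argument, because the fit is 1-Lipschitz and the thresholds of the test are used with slack.

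*The test.* Given the view of $a$, compute for each $t$ a matrix $G=G^a_t$ within $n^{-C}/(10np)$ of the centered fit at $X^a$. This is possible w.h.p., since the entries of all $X^a$ are then at most $n$ in absolute value. Let $Y^a_{[b]}$ be $Y^a$ with all columns outside group $b$ set to zero. Let $E_{a,t}$ be the event that

$$
\langle G,z^a(\nu^a)^T\rangle>n^{-\epsilon/3}\big(\sqrt n\|Ge\|+\|G\|\big)+\tfrac12n^{-C}, \tag{A.2}
$$

$$
|\langle G,Y^a_{[b]}\rangle|\le\|G\|\log n\qquad\text{for all }b\ne a. \tag{A.3}
$$

The test accepts if some $E_{a,t}$ occurs.

*The view of $1$ is rarely accepted.* Every $G^a_t$ is independent of $W'$. Hence w.h.p. $|\langle G^a_t,W'_{[b]}\rangle|\le\|G^a_t\|\log n$ for all $a,b,t$. On this event, (A.3) gives

$$
\Lambda\,|\langle G,z^b(\nu^b)^T\rangle|\le2\|G\|\log n\qquad(b\ne a).
$$

By construction,

$$
X^b-X^a=(z^b-z^a)\theta^T+(\Lambda-1)z^a(\nu^a)^T-(\Lambda-1)z^b(\nu^b)^T .
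$$

Therefore $E_{a,t}$ implies, for every $b\ne a$,

$$
\langle G,X^b-X^a\rangle\ge-2\Delta\sqrt n\|Ge\|+(\Lambda-1)\langle G,z^a(\nu^a)^T\rangle-2\|G\|\log n\ge n^{-C}.
$$

The last step uses (A.2) and $(\Lambda-1)n^{-\epsilon/3}\ge2\log n\ge2\Delta$.

If $E_{a,t}$ and $E_{b,t}$ both occurred, adding the two inequalities would give

$$
\langle G^a_t-G^b_t,X^a-X^b\rangle\le-2n^{-C}.
$$

The columns of $X^a-X^b$ sum to zero, so centering the fits does not change their inner products with it. Moreover $\|X^a-X^b\|\le np$. By (A.1), the left side is therefore at least $-n^{-C}/5$, a contradiction. The construction is symmetric in the indices $a$, so Lemma 1 shows that the test accepts the view of $1$ with probability $o(1)$.

*Conclusion.* By Lemma 2, the test also accepts the null view with probability $o(1)$. In the null view, $Y^1=W'$, so (A.3) holds w.h.p. for all $t$. If (4) fails for some $t$, then (A.2) holds for the computed approximation. Thus (4) fails with probability $o(1)$. ∎

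### A.2 Proof of Theorem 2

Call a fit *accurate* if it is a two-group fit with error at most $(1-\eta)\Phi(-\Delta)$. Since $\Phi(-\Delta)\le1/2$, an accurate fit has $\langle y,z\rangle\ge\eta n$. Write

$$
\alpha=\langle g,e\rangle,\qquad\beta=\langle g,\nu\rangle,\qquad\text{so that}\quad\langle g,\mu\rangle=\Delta\alpha+\beta .
$$

**Step 1: w.h.p. every accurate $\widehat A_t$ satisfies $\langle g,\mu\rangle>\eta^2\|g\|^2/20$.**

Let $X^a=z^a\mu^T+W$ for $a\le r$, with independent uniform balanced $z^a$ and common $\mu$ and $W$. Let $E_{a,t}$ be the event that $A^a=\widehat A_t(X^a)$ is accurate for $z^a$ and violates the claimed inequality.

Its vector $y^a$, when defined, is independent of $z^b$ for $b\ne a$. Hoeffding's inequality for sampling without replacement shows that w.h.p. $|\langle y^a,z^b\rangle|\le\eta n/2$ for all $t$ and all $a\ne b$.

Suppose that $E_{a,t}$ and $E_{b,t}$ both occur, with $\|g^a\|\ge\|g^b\|$. We have

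$$
\langle A^a,X^a-X^b\rangle=\langle y^a,z^a-z^b\rangle\langle g^a,\mu\rangle ,
$$

and the first factor on the right lies in $[0,2n]$. The same holds with $a$ and $b$ exchanged, so

$$
\langle A^a-A^b,X^a-X^b\rangle\le\eta^2n\|g^a\|^2/5 .
$$

On the other hand,

$$
\|A^a-A^b\|^2\ge\frac1n\big\|(A^a-A^b)^Tz^a\big\|^2=\frac1n\big\|\langle y^a,z^a\rangle g^a-\langle y^b,z^a\rangle g^b\big\|^2\ge\eta^2n\|g^a\|^2/4 .
$$

This contradicts (A.1), and Lemma 1 proves the claim.

**Step 2: w.h.p. every accurate $\widehat A_t$ satisfies**

$$
\alpha>0\qquad\text{and}\qquad\beta\le n^{-\epsilon/4}\alpha . \tag{A.4}
$$

The centered fit is $G=(y-\bar y\mathbf 1)g^T$, where $\bar y$ is the average entry of $y$. It satisfies $\|G\|\le\sqrt n\|g\|$, $\|Ge\|\le\sqrt n|\alpha|$ and $\langle G,z\nu^T\rangle=\langle y,z\rangle\beta$.

Suppose that $\beta>0$. Theorem 1 with $C=1$, the bound $\|g\|\ge n^{-1/2}$ and Step 1 give

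$$
\eta\beta\le n^{-\epsilon/3}\big(|\alpha|+2n^{-1/2}\|g\|\big)\le n^{-\epsilon/3}\big(|\alpha|+40\eta^{-2}(\Delta\alpha+\beta)\big).
$$

Since $\Delta\le\log n$, it follows that $\beta\le n^{-\epsilon/4}|\alpha|$. This inequality is trivial if $\beta\le0$. Finally, $\Delta\alpha+\beta>0$ by Step 1, and $\Delta>n^{-\epsilon/4}$. Hence $\alpha>0$.

**Step 3: w.h.p. no accurate $\widehat A_t$ satisfies (A.4).**

Put $\psi=Xe=\Delta z+We$. Then

$$
X=\psi e^T+z\nu^T+W(I-ee^T),
$$

and $(\psi,z)$ is independent of $(\nu,W(I-ee^T))$. We pair observations from opposite clusters whose scores $\psi_i$ are slightly out of order.

*The pairing.* Let $\delta=1/\log n$, $d=\lceil\log n\rceil$ and $h=\delta/d$, and put $I_k=[kh,(k+1)h)$. For each $k$ with $|k|h\le\log n$, take the rows with $z_i=1$ and $\psi_i\in I_k$, and the rows with $z_{i'}=-1$ and $\psi_{i'}\in I_{k+d}$. Match them in increasing order of $\psi$ until one list is exhausted. Every pair satisfies

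$$
|\psi_{i'}-\psi_i-\delta|\le\delta/d .
$$

Let $m$ be the number of pairs. The two list lengths for $k$ are binomial. Let $m_k$ be the smaller of their means. Then

$$
\sum_km_k\ge\frac n2\int\min\{\varphi(x-\Delta),\varphi(x+\Delta+\delta)\}\,dx-o(1)=n\Phi(-\Delta-\delta/2)-o(1).
$$

Since $\Delta^2\le(2-\epsilon)\log n$, the right side is $(1-o(1))\,n\Phi(-\Delta)$, which is at least $n^{\epsilon/3}$.

A binomial variable $B$ with mean at least $m_k$ satisfies $E(m_k-B)_+\le\sqrt{m_k}$, by comparison with one of mean $m_k$. There are $O(\log^3n)$ values of $k$, so $\sum_k\sqrt{m_k}=o(\sum_km_k)$. By Markov's inequality, w.h.p.

$$
m\ge(1-\eta/2)\,n\Phi(-\Delta).
$$

On this event every accurate fit satisfies

$$
\sum_{\text{pairs}}(y_i-y_{i'})\ge2m-\|y-z\|_1\ge\eta m . \tag{A.5}
$$

*The coupled data sets.* Form $X^1,\dots,X^r$ as follows. Independently for each $a$ and each pair, exchange $(\psi_i,z_i)$ with $(\psi_{i'},z_{i'})$ with probability $1/2$. Keep $\nu$ and $W(I-ee^T)$ unchanged.

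The pairing of values depends only on the unordered collection of the $(\psi_i,z_i)$. Given this collection, their assignment to rows is uniform. Each $X^a$, with its labels $z^a$, therefore follows the original model.

Let $E_{a,t}$ be the event that $A^a=\widehat A_t(X^a)$ is accurate for $z^a$ and satisfies (A.4). Fix $b\ne a$, and let $\mathcal D$ be the set of pairs on which the two data sets differ. Write each pair as $(i,i')$ with $z^a_i=1$. Then

$$
\langle A^a,X^b-X^a\rangle=\sum_{\mathcal D}(y_i-y_{i'})\big\{(\psi^a_{i'}-\psi^a_i)\alpha-2\beta\big\}. \tag{A.6}
$$

Under (A.4), the number $\chi=\delta\alpha-2\beta$ is at least $\delta\alpha/2>0$. Each term in braces differs from $\chi$ by at most $\delta\alpha/d\le2\chi/d$.

Given the original data and the exchanges made for $a$, the set $\mathcal D$ is a uniform random subset of the pairs. By (A.5) and Hoeffding's inequality, $\sum_{\mathcal D}(y_i-y_{i'})\ge\eta m/4$ except with probability at most $\exp(-\eta^2m/32)$. A union bound shows that w.h.p., for all $a\neq b$ and all $t$, the event $E_{a,t}$ makes (A.6) at least

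$$
\chi\,(\eta m/4-4m/d)>0 .
$$

If $E_{a,t}$ and $E_{b,t}$ both occurred, we would get $\langle A^a-A^b,X^a-X^b\rangle<0$, contrary to (A.1). Lemma 1 proves the claim of Step 3.

Steps 2 and 3 together show that w.h.p. no $\widehat A_t$ is accurate. ∎

### A.3 Proof of Theorem 3(a)

The solution is $n^{-1/2}ye^T$, where $y_i$ is $\sqrt n\,\psi_i$ truncated to $[-1,1]$ and $\psi=Xe$. Both endpoints occur w.h.p., so this is a two-group fit. The variables $z_i\psi_i$ are independent $N(\Delta,1)$, and

$$
1\{z_i\psi_i\le-n^{-1/2}\}\le|y_i-z_i|/2\le1\{z_i\psi_i<n^{-1/2}\}.
$$

Summed over $i$, both bounds are binomial with mean $(1+o(1))\,n\Phi(-\Delta)\to\infty$. Chebyshev's inequality completes the proof. ∎

### A.4 Proofs of Theorems 3(b) and 4(b)

Condition on $z$ and $\nu$. Let $J=V$ for the semidefinite penalty and $J=S$ for the sparse-factor penalty. In the second case, Chebyshev's inequality shows that w.h.p. $|S|\le\bar s=O(|S|+\sqrt n)$, and we assume this.

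Put $\zeta=\gamma_2/\sqrt n$, $\xi=W^Tz/n$, $L=\|\mu_J\|$ and $\sigma=\operatorname{sign}(\mu_J)$. A vector with subscript $J$ is extended by zero outside $J$, and so is $\sigma$. In both cases, the hypotheses give w.h.p.

$$
L^2\ge(2+\epsilon)\log n,\qquad\min_{j\in J}|\mu_j|\ge n^{\epsilon/2}\zeta,\qquad\max_{j\notin J}|\mu_j|\le\zeta/2,
$$

$$
\|\xi\|_\infty\le n^{-1/2}\log n\le\zeta/2,\qquad\kappa\|\mu_J\|_1\le\zeta .
$$

The last bound uses $\|\theta\|_1\le\Delta^2n^{1/4-\epsilon}$. These bounds imply $\zeta\sqrt{|J|}\le n^{-\epsilon/2}L$.

**Step 1: the candidate solution.** Let $\rho=1+n/\tau$. Define $b$, supported on $J$, by the linear equation

$$
\rho b+\kappa\langle\sigma,b\rangle\sigma=\mu_J+\xi_J-\zeta\sigma .
$$

Taking the inner product with $\sigma$ shows that $0\le\langle\sigma,b\rangle\le\|\mu_J\|_1$. Hence

$$
\rho b=\mu_J+\xi_J-\zeta'\sigma\qquad\text{for some }\zeta'\in[\zeta,2\zeta].
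$$

In particular, $\operatorname{sign}(b)=\sigma$ and $\|b-\mu_J\|=o(L)$. Put

$$
m=b+\kappa\|b\|_1\sigma,\qquad A^*=\frac n\tau zb^T,\qquad R=zm^T+(I-zz^T/n)W .
$$

Then $\|m-b\|\le\zeta\sqrt{|J|}=o(L)$.

Column $j$ of $X-A^*-R$ is $\zeta\sigma_jz$ for $j\in J$. For $j\notin J$ it is $(\mu_j+\xi_j)z$, whose norm is at most $\gamma_2$. Thus $X-A^*-R$ is a subgradient of the group-lasso term at $A^*$.

The matrix $A^*$ has column support $J$ and satisfies $(n/\tau)\|b\|\ge n^{-1/2}$. It therefore remains to prove that $R\in\partial f_0(A^*)$.

**Step 2: positive margins.** Let $D$ be the diagonal matrix with entries

$$
D_{ii}=z_i\langle R_{i\cdot},b\rangle=\langle m,b\rangle-\langle\xi_J,b\rangle+z_i\langle W_{i\cdot},b\rangle .
$$

The first two terms sum to $(1+o(1))L^2$. For the third, the following bounds hold w.h.p. for all $i$:

$$
z_i\langle W_{i\cdot},\mu_J\rangle\ge-L\sqrt{2\log n},\qquad\zeta'|\langle W_{i\cdot},\sigma\rangle|\le2\zeta\sqrt{|J|}\log n=o(L),\qquad z_i\langle W_{i\cdot},\xi_J\rangle\ge-o(L).
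$$

The first holds because $n\Phi(-\sqrt{2\log n})\to0$. In the last, the contribution of row $i$ to $\xi_J$ gives a nonnegative term. The remainder is conditionally Gaussian, with standard deviation at most $\sqrt{|J|/n}\,\log n\le n^{-\epsilon/2}L$.

Therefore $\min_iD_{ii}\ge c_\epsilon L^2$ for a constant $c_\epsilon>0$.

**Step 3: a quadratic bound.** Let $Q=R^TD^{-1}R$. Since $Rb=Dz$, we have $Qb=R^Tz=nm$. We claim that

$$
\langle Q,M\rangle\le n\big(\operatorname{tr}M+\kappa\|M\|_1\big)\qquad\text{for all }M\in\mathcal M. \tag{A.7}
$$

Let $I\supseteq J$ be a set of columns with $\|W_I\|_{\rm op}^2\le c_\epsilon nL^2/2$, and let $v$ be supported on $I$. Write

$$
v=\frac{\langle m,v\rangle}{\langle m,b\rangle}\,b+v',\qquad\text{so that }\langle m,v'\rangle=0 .
$$

Then $Rv'=(I-zz^T/n)Wv'$, and

$$
v^TQv=n\frac{\langle m,v\rangle^2}{\langle m,b\rangle}+v'^TQv'\le n\frac{\langle m,v\rangle^2}{\langle m,b\rangle}+\frac n2\|v'\|^2 .
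$$

The vectors $v$ and $v'$ have the same component $v_\perp$ orthogonal to $b$. Also $|\langle b,v'\rangle|=|\langle b-m,v'\rangle|=o(\|b\|)\|v'\|$. Hence $\|v'\|^2\le2\|v_\perp\|^2$.

Since $\langle m,b\rangle=\|b\|^2+\kappa\|b\|_1^2$, the Cauchy–Schwarz inequality gives

$$
\frac{\langle m,v\rangle^2}{\langle m,b\rangle}\le\frac{\langle b,v\rangle^2}{\|b\|^2}+\kappa\langle\sigma,v\rangle^2 .
$$

Combining these bounds,

$$
v^TQv\le n\|v\|^2+n\kappa\langle\sigma,v\rangle^2 . \tag{A.8}
$$

*Sparse-factor penalty.* By a union bound, w.h.p. all sets $I$ of size at most $2\bar s$ satisfy $\|W_I\|_{\rm op}^2=O(n+\bar s\log n)$. This is $o(nL^2)$, because $|S|\le n^{1-2\epsilon}L^2$ and $L\to\infty$. Thus (A.8) holds, with $\kappa=0$, for every $v$ with at most $\bar s$ nonzero entries. This proves (A.7).

*Semidefinite penalty.* Here $\|W_V\|_{\rm op}^2=O(n)$ w.h.p. Taking $I=V$ in (A.8) gives

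$$
\langle Q_{VV},M_{VV}\rangle\le n\operatorname{tr}M_{VV}+n\kappa\|M_{VV}\|_1 .
$$

For $j\notin V$, column $j$ of $R$ is $(I-zz^T/n)W_{\cdot j}$. Hence w.h.p. $Q_{jj}\le2n/(c_\epsilon L^2)\le n$ for all such $j$.

For $j\notin V$ and $k\ne j$, both $D$ and $R_{\cdot k}$ are independent of $W_{\cdot j}$. So $Q_{jk}$ is conditionally centered Gaussian, with standard deviation at most

$$
\|D^{-1}R_{\cdot k}\|\le\frac{2(L+1)\sqrt n}{c_\epsilon L^2}\le\sqrt n .
$$

W.h.p. all these entries are at most $\sqrt n\log n=n\kappa$ in absolute value. Adding the three contributions proves (A.7).

**Step 4: the subgradient inequality.** By the definition of $Q$,

$$
\begin{pmatrix}(n/\tau)D&-R\\-R^T&(\tau/n)Q\end{pmatrix}\succeq0 .
$$

Its inner product with any feasible block matrix in the definition of $f_0(A)$ is nonnegative. Together with (A.7), this gives

$$
f_0(A)\ge\langle R,A\rangle-\frac n{2\tau}\operatorname{tr}D\qquad\text{for all }A .
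$$

We have $\operatorname{tr}D=n\langle m,b\rangle$, so at $A=A^*$ the right side equals $n^2\langle m,b\rangle/(2\tau)$. The feasible choice $Z=zz^T$, $M=(n/\tau)^2bb^T$ attains this value. Hence $R\in\partial f_0(A^*)$, and $A^*$ is the unique solution of (2). ∎

### A.5 Proof of Theorem 4(a)

Condition on $z$ and $\nu$. We check the four steps of Algorithm 1.

**Step 1.** W.h.p., uniformly in $j$,

$$
\|x_j\|^2-n=n\mu_j^2+O\big(|\mu_j|\sqrt n\log n+\sqrt{n\log n}\big).
$$

Conditions (C1) and (C2) then give $\widehat V=V$.

By (C1), $\sqrt{(|V|+\log n)/n}\le2\Delta n^{-1/4}$. Hence both $\|W_V^TW_V/n-I\|_{\rm op}$ and $\|W_V^Tz\|/n$ are $O(\Delta n^{-1/4})$ w.h.p. Regarding $\theta$ and $e$ as vectors indexed by $V$, we obtain

$$
\|X_V^TX_V/n-I-\theta\theta^T\|_{\rm op}=O\big((1+\Delta)\Delta n^{-1/4}\big)=o(\Delta^2).
$$

The leading eigenvalue of $X_V^TX_V/n$ is therefore $1+\Delta^2+o(\Delta^2)$. By the Davis–Kahan theorem, its unit eigenvector $\hat e$ satisfies $|\langle\hat e,e\rangle|\to1$. For $v=X_V\hat e/\|X_V\hat e\|$ this gives

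$$
|\langle z,v\rangle|=(1+o(1))\frac{\sqrt n\,\Delta}{\sqrt{1+\Delta^2}}\ge\frac{\sqrt n}{2\log n}.
$$

**Step 2.** This vector $v$ depends only on $X_V$. Given $X_V$, the statistic $\langle x_j,v\rangle$ is $N(\mu_j\langle z,v\rangle,1)$ for each $j\notin V$. Its mean is zero if $j\notin S$, and has absolute value at least $n^\epsilon/(2\log n)$ if $j\in S$. Thus $\widehat S=S$ w.h.p.

**Step 3.** We use the following result of Ndaoud (2022). Consider $n$ observations in dimension $d$, with means $\pm\mu$ and standard Gaussian noise. His polynomial-time procedure recovers the labels up to sign w.h.p. if, for a fixed $\epsilon'>0$,

$$
\|\mu\|^2\ge(1+\epsilon')\Big(1+\sqrt{1+\frac{2d}{n\log n}}\Big)\log n .
$$

Here $d=|S|\le n^{1-2\epsilon}\|\mu\|^2$, so

$$
\Big(1+\sqrt{1+\frac{2d}{n\log n}}\Big)\log n\le2\log n+n^{-\epsilon}\|\mu\|\sqrt{2\log n}\le\Big(\frac2{2+\epsilon}+n^{-\epsilon}\Big)\|\mu\|^2 .
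$$

The procedure therefore succeeds on $X_S$ w.h.p. Since $\widehat S=S$ w.h.p., we get $\hat z=\pm z$ w.h.p.

**Step 4.** Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and $z$. Let $A^*$ have columns

$$
a_j^*=\big(1-\gamma_2/\|\Pi x_j\|\big)_+\,\Pi x_j .
$$

Then $\Pi X-A^*$ is a subgradient of the group-lasso term at $A^*$.

Row $i$ of $(I-\Pi)X$ is the sum of the vectors $2(X_{i\cdot}-X_{i'\cdot})/n$ over all $i'$ in the cluster of $i$. These vectors are antisymmetric in $(i,i')$. W.h.p. each has $\ell_1$ norm at most $4p\log n/n\le\gamma_1$, and so has dual norm at most $\gamma_1$ for every $q$. Since $A^*$ is constant on each cluster, $(I-\Pi)X$ is a subgradient of the fusion term at $A^*$. Hence $A^*$ solves (1).

Finally, w.h.p. $\|\Pi W_{\cdot j}\|\le\sqrt2\log n<\gamma_2$ for all $j$, while $\sqrt n|\mu_j|\ge n^\epsilon$ for $j\in S$. The nonzero columns of $A^*$ are therefore exactly those in $S$. Moreover $A^*=\mathbf 1c^T+zg^T$, with $|g_j|\ge|\theta_j|/2\ge n^{-1/2}$ for $j\in V$. Thus $A^*$ recovers the clusters exactly. ∎
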